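\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\Sig{\Sigma}\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\lam{\lambda}\def\gam{\gamma}\def\eps{\epsilon}
\def\mA{\mathcal{A}}\def\mB{\mathcal{B}}\def\mL{\mathcal{L}}\def\mR{\mathcal{R}}
\def\G{\mathbb{G}}\def\hS{\widehat{\Sigma}}\def\hO{\widehat{\Omega}}
\def\tar{\omega^{\mathrm{tar}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\title{\bf Minimax Transfer Learning in Gaussian Graphical Models without a Target Sample Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation of a $p\times p$ precision matrix with $s$-sparse columns is considered, based on $n$ target observations and $N$ auxiliary observations whose divergence matrices have row and column $\ell_1$-norms at most $h$. The guarantee for Trans-CLIME in this model requires $s^2\log p\lesssim n$ and includes an aggregation cost $1/n$. We remove both. An estimator built from polynomially many convex programs, with no knowledge of $s$ or $h$, attains the minimax rate in Frobenius norm without any relation among $n$, $N$, $s$ and $h$. It can be consistent when the degree of the graph exceeds the target sample size. Individual columns behave differently. An exhaustive search attains the same rate for every column, whereas the efficient estimator pays a factor $1+h$ in one term. A statistical query lower bound shows that this factor is necessary, up to a logarithm, in a range of parameters. Entry-wise confidence intervals are also obtained without the condition $s^2\log p\lesssim n$.
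\end{abstract}

\noindent{\it Keywords:} Precision matrix, adaptive estimation, divergence matrix, statistical query.

\section{Introduction}
In a Gaussian graphical model (GGM), the edges are the nonzero entries of the precision matrix. For a single study, this matrix can be estimated by penalized likelihood \citep{FHT08}, by constrained $\ell_1$-minimization \citep{CLL11} or by a penalized quadratic loss \citep{LL15}, and optimal rates are given in \citet{CLZ16}. With $n$ observations, $p$ variables and $s$ nonzero entries per column, the squared error per column is of order $s\log p/n$. Data from related studies are therefore most needed when $s\log p$ is comparable to $n$ or larger.

\citet{LCL23} introduced transfer learning for GGMs, measuring similarity by a divergence matrix. Their estimator, Trans-CLIME, uses a target-only precision matrix estimate to learn the divergence, and its analysis assumes $s^2\log p\lesssim n$. Later work on the divergence model keeps this dependence on the target sample. The copula extension of \citet{HLHL22} assumes $s^2\log p\lesssim n$, and the tensor extension of \citet{RZW24} starts from a target-only estimate and assumes bounded matrix $\ell_1$-norms.

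Other notions of similarity have also been studied. \citet{YZR27} transfer edge by edge, again under a condition quadratic in the degree. \citet{ZMK24} allow a small target sample when the precision matrices differ in few entries. In regression, \citet{LCL22} and \citet{HSLL24} assume that the differences of the coefficient vectors are small in $\ell_1$-norm. These results do not cover the divergence model, because a sparse divergence matrix need not give a comparably sparse difference of precision matrices.

\subsection{Model set-up}
The target study provides $n$ observations from $N(0,\Sig)$ in $\R^p$, $p\ge2$, and we wish to estimate $\Omega=\Sig^{-1}$. For each $k$ in a given set $\mA$, an auxiliary study provides $n_k$ observations from $N(0,\Sig^{(k)})$. Write $N=\sum_{k\in\mA}n_k$.

\begin{condition}[Gaussian studies]\label{cond}
All observations are independent. The eigenvalues of $\Sig$ and of each $\Sig^{(k)}$ lie in $[1/M,M]$ for a constant $M\ge2$.
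\end{condition}

Following \citet{LCL23}, let $\Delta^{(k)}=\Omega\Sig^{(k)}-I$. The class $\G_1(s,h)$ consists of the models that satisfy Condition~\ref{cond} and
\[
\max_j\|\Omega_j\|_0\le s,\qquad
\max_j\|\Delta^{(k)}_{j,\cdot}\|_1+\max_j\|\Delta^{(k)}_{\cdot,j}\|_1\le h\quad(k\in\mA).
\]
Put $\lam_m=\sqrt{\log p/m}$ and $\delta_n=\lam_n\wedge h$. Our rates have the form
\[
\mR(x)=1\wedge\left\{\frac{s\log p}{n+N}+\Big(x\wedge\frac{s\log p}{n}\Big)\right\}.
\]
The main theorem of \citet{LCL23} is Theorem 2.1 in the arXiv version of October 2020, whose numbering we use. It states that on $\G_1(s,h)$, for each fixed $j$, Trans-CLIME satisfies
\begin{equation}\label{old}
\frac1p\|\hO-\Omega\|_F^2\vee\|\hO_j-\Omega_j\|_2^2=O_P\Big(\mR(h\delta_n)+\frac1n\Big)
\qquad\text{if } s^2\log p\lesssim n .
\end{equation}
Their Theorem 5.1 states the minimax rate without the term $1/n$, for $s\log p\lesssim n$ and with an estimator that depends on $s$ and $h$.

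\subsection{Our contributions}
We propose an alternating algorithm, Trans-ALT, that needs no accurate target-only estimate. Its Frobenius error is $O(\mR(h\delta_n))$ for all $n,N,p,s,h$. Thus the degree may be nearly as large as $(n+N)/\log p$, in place of $\sqrt{n/\log p}$, and adaptation to $s$ and $h$ costs only a constant factor. A matching lower bound holds whenever $2\le s\le p^{1-\alpha}$ for a fixed $\alpha>0$.

The same estimator has error $O(\mR((1+h)h\delta_n))$ in all columns simultaneously. This equals the minimax rate if $h\lesssim1$ or $s^2\log p\lesssim n$, so our result contains both parts of (\ref{old}). An exhaustive search removes the factor $1+h$, but we prove that algorithms making polynomially many statistical queries cannot remove it in general. In that model of computation, the worst column has a statistical--computational gap.

\subsection{Organization and notation}
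Section~\ref{sec2} gives the algorithm and its rates. Section~\ref{sec3} treats inference, Section~\ref{sec4} gives the lower bounds, and Section~\ref{sec5} lists what remains open. All proofs are in the Appendix.

We write $A_j$ for the $j$-th column of $A$ and $e_j$ for the $j$-th basis vector. The norms $\|A\|_1$ and $\|A\|_{\max}$ are entry-wise, and $\|A\|_2$ is the spectral norm. Sample covariance matrices are uncentered. Soft thresholding is $\mathrm{soft}(x,\tau)_i=\mathrm{sign}(x_i)(|x_i|-\tau)_+$. We fix $a>0$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$, $a$ and the tuning constants.

\section{GGM estimation with a small target sample}\label{sec2}

\subsection{Rationale and moment equations}
Define
\[
\Sig^{\mA}=\sum_{k\in\mA}\frac{n_k}{N}\Sig^{(k)},\qquad
D=\Sig^{\mA}\Omega-I=\sum_{k\in\mA}\frac{n_k}{N}(\Delta^{(k)})^{\top}.
\]
The equation $\Sig^{\mA}\Omega=I+D$ underlies Trans-CLIME. If a matrix $S\approx\Sig^{\mA}$ were available, then $\Omega\approx S^{-1}(I+D)$, and the target sample would only have to fit $D$. However, neither $\Sig^{\mA}$ nor its inverse is assumed sparse, and $N$ may be much smaller than $p$.

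Our starting point is that, for every $S$,
\begin{equation}\label{id1}
\big\{S+M^{-1}(I+D-S\Omega)\big\}-\Sig^{\mA}=(S-\Sig^{\mA})(I-\Omega/M),
\end{equation}
where $\|I-\Omega/M\|_2\le1-M^{-2}$. The expression in braces is affine in the two sparse matrices $D$ and $\Omega$, with known coefficients. A Lasso fit of this form to auxiliary data therefore shrinks the Frobenius error of any $S$ by a constant factor, up to noise. Step 1 below alternates between this update and the fit of $D$.

For a single column we use a second identity. For every $\omega\in\R^p$,
\begin{equation}\label{id2}
\Sig^{\mA}\omega-e_j=D_j+(I+D)(\Sig\omega-e_j).
\end{equation}
So $D_j$ can be read off from any $\omega$ whose target residual is small in sup-norm, even if $\omega$ is far from $\Omega_j$. This leads to Step 2.

Several ingredients come from earlier work. The column-wise quadratic loss is that of \citet{LL15}, and it was used for transfer by \citet{RZW24}. Fresh samples in each round are standard in alternating minimization \citep{JNS13}, as is penalized hold-out selection \citep{Mas07}. The positivity behind (\ref{id1}) resembles the quasi-convexity argument of \citet{HMR18}, and the use of (\ref{id2}) is close in spirit to multiaccuracy \citep{HKRR18}.

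\subsection{Trans-ALT algorithm}
Let $\rho=11M^3$, $\gam_t=\kappa t^2\lam_n$ and $\nu_t=\kappa t^2\lam_N$, where $\kappa$ is a tuning constant. For $G\succeq0$, let
\[
\mL_R(G,b,\gam)\in\argmin_{\|\theta\|_2\le R}\Big\{\tfrac12\theta^\top G\theta-b^\top\theta+\gam\|\theta\|_1\Big\}.
\]
Let $\hS$ be the sample covariance of the first $\lceil n/2\rceil$ target observations, $\widetilde\Sig$ that of the other target observations, and $\hS^{\mA}$ that of all auxiliary observations. Define
\[
\tar_j=\mL_M(\hS,e_j,\gam_1),\qquad \Phi_j(d)=\mL_M(\hS^{\mA},e_j+d,\nu_1).
\]
If $N<n$, return $\hO_j=\tar_j$. If $N\ge n$ and $\gam_1>1$, return $\hO_j=\Phi_j(0)$.

Otherwise let $T=\lfloor\gam_1^{-1/2}\rfloor$, so that $\nu_t\le\gam_t\le1$ for $t\le T$. Take disjoint batches of sizes $\lfloor n/(4t^2)\rfloor$, $t=1,\dots,T$, from the first half of the target sample. Draw disjoint batches of sizes $\lfloor N/(4t^2)\rfloor$ uniformly at random from the pooled auxiliary sample. Denote the sample covariances of these batches by $\hS_t$ and $\hS^{\mA}_t$. The index $t$ runs downward, so the largest batches are used last.

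\medskip\noindent\underline{Step 1}. For each $\bar s\in\{1,\dots,p\}$, set $S_{T+1}=I$. For $t=T,\dots,1$, write $S=S_{t+1}$ and $P=S^{-1}$, and do the following.
\begin{itemize}
\item[(a)] With $\widehat G=P\hS_tP$, let $\widehat D_j=\mL_\rho(\widehat G,(P-\widehat G)e_j,\gam_t)$ for each $j$. Obtain $W_t$ from $P(I+\widehat D)$ by keeping the $\bar s$ entries of largest magnitude in each column.
\item[(b)] Put $F(A,B)=S+M^{-1}(I+\widehat D-SW_t)+A+SB$ and compute
\[
(\widehat A,\widehat B)\in\argmin_{A,B\in\R^{p\times p}}\Big\{\tfrac12\|\hS_t^{\mA}-F(A,B)\|_F^2+\nu_t(\|A\|_1+\|B\|_1)\Big\}.
\]
Let $S_t$ be the Frobenius projection of $F(\widehat A,\widehat B)$ onto the symmetric matrices with eigenvalues in $[1/M,M]$.
\end{itemize}
The $j$-th column of $W_1$, projected onto the Euclidean ball of radius $M$, is a candidate for $\Omega_j$.

\medskip\noindent\underline{Step 2}. For each $j$ and each $\bar H\in\{1,\dots,\lceil M^2\sqrt p\rceil\}$, set $d_{T+1}=0$. For $t=T,\dots,1$, compute
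\[
\omega=\Phi_j(d_{t+1}),\qquad w=\mL_\rho(\hS_t,e_j-\hS_t\omega,\gam_t).
\]
Let $d_t$ be the projection of $\mathrm{soft}(\hS^{\mA}(\omega+w)-e_j,\,3\bar H\gam_t)$ onto the Euclidean ball of radius $\rho$. The vector $\Phi_j(d_1)$ is a candidate for $\Omega_j$.

\medskip\noindent\underline{Step 3}. For each $j$, give weight $k(\omega)=1$ to $\tar_j$ and to the candidates from Steps 1 and 2. Add the candidate $\Phi_j(0)$ with weight zero. Let $\hO_j$ be a candidate that minimizes
\[
\tfrac12\omega^\top\widetilde\Sig\omega-e_j^\top\omega+\kappa_2\lam_n^2k(\omega).
\]

The zero weight in Step 3 is what eliminates the aggregation cost. In total the algorithm solves $O(p^2n^{1/4})$ convex programs of polynomial size.

We also consider an exhaustive version $\hO^{\mathrm{ex}}$, which has more candidates in Step 3. Let $\tilde d=\hS^{\mA}\tar_j-e_j$. For every nonempty $J\subseteq\{1,\dots,p\}$ and all integers $|l_i|\le\kappa_1p$, it includes $\Phi_j(d)$ with weight $|J|$, where $d_i=\tilde d_i+l_i\lam_n$ for $i\in J$ and $d_i=0$ otherwise.

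\subsection{Convergence rate of Trans-ALT}
We state the bounds in terms of the actual divergence. Let
\[
\psi_j(\lam)=\sum_{i=1}^p(D_{ij}^2\wedge\lam^2),\qquad \psi(\lam)=\max_j\psi_j(\lam),\qquad
H=\Big\lceil\max_i\|(I+D)_{i,\cdot}\|_1\Big\rceil.
\]
Since $\|I+D\|_2\le M^2$, we have $H\le\lceil M^2\sqrt p\rceil$. On $\G_1(s,h)$ we have $\psi(\lam)\le h(h\wedge\lam)$ and $H\le2+h$. The constants $\kappa,\kappa_1,\kappa_2$ are chosen sufficiently large, in this order, depending only on $M$ and $a$.

\begin{theorem}[Convergence rate of Trans-ALT]\label{main}
Suppose that Condition~\ref{cond} holds and $\max_j\|\Omega_j\|_0\le s$. For all $n,N\ge1$, with probability at least $1-p^{-a}$,
\[
\frac1p\|\hO-\Omega\|_F^2\le C\,\mR\big(\psi(\lam_n)\big),\qquad
\|\hO_j-\Omega_j\|_2^2\le C\,\mR\big(\psi_j(H\lam_n)\big)\quad\text{for all }j.
\]
In particular, on $\G_1(s,h)$ and with the same probability,
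\begin{equation}\label{new}
\frac1p\|\hO-\Omega\|_F^2\le C\,\mR(h\delta_n),\qquad
\max_j\|\hO_j-\Omega_j\|_2^2\le C\,\mR\big((1+h)h\delta_n\big).
\end{equation}
\end{theorem}

To compare with (\ref{old}), suppose that $s\lam_n\lesssim1$. If $h\le s\lam_n$, then $1+h\lesssim1$. If $h>s\lam_n$, then $h\delta_n>s\lam_n^2$ and the factor $1+h$ has no effect on $\mR$. Both bounds in (\ref{new}) are therefore $O(\mR(h\delta_n))$ throughout the range of (\ref{old}). They are of smaller order than (\ref{old}) when $N\gg ns\log p$ and $h\ll n^{-1/2}$.

For an example outside that range, take
\begin{equation}\label{ex}
s=n,\qquad p=n^2,\qquad N=\lfloor n^{3/2}\rfloor,\qquad h=n^{1/4}.
\end{equation}
No target-only estimator is uniformly consistent here, and the combined sample is much smaller than $p$. Yet $p^{-1}\|\hO-\Omega\|_F^2=O_P(n^{-1/4}\sqrt{\log n})$.

\begin{theorem}[Optimal rate for every column]\label{exh}
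Under the assumptions of Theorem~\ref{main}, with probability at least $1-p^{-a}$,
\[
\|\hO^{\mathrm{ex}}_j-\Omega_j\|_2^2\le C\,\mR\big(\psi_j(\lam_n)\big)\quad\text{for all }j.
\]
On $\G_1(s,h)$, the right side is at most $C\,\mR(h\delta_n)$.
\end{theorem}

\begin{remark}
The Frobenius bound uses only the columns of $D$, that is, the rows of the averaged divergence matrix. If $\max_j\sum_i|D_{ij}|^q\le h_q$ for some $q\in[0,2]$, with $0^0=0$, it gives the rate $\mR(h_q\lam_n^{2-q})$ without knowledge of $q$ or $h_q$.
\end{remark}

\section{Inference for individual entries}\label{sec3}
We combine the debiasing formula of \citet{LCL23} with cross-fitting \citep{CCD18}. Take $n$ even and split the target sample into halves, with sample covariances $\hS^{[1]}$ and $\hS^{[2]}$. Let $\hO^{[l]}$ be Trans-ALT computed without half $l$. Define
\[
\hO^{(db)}_{ij}=\frac12\sum_{l=1}^2\Big\{\hO^{[l]}_{ij}+\hO^{[l]}_{ji}-(\hO^{[l]}_i)^\top\hS^{[l]}\hO^{[l]}_j\Big\},\qquad
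\widehat V_{ij}=\hO^{[1]}_{ii}\hO^{[1]}_{jj}+(\hO^{[1]}_{ij})^2.
\]

\begin{theorem}[Asymptotic normality]\label{clt}
Let $n,p\to\infty$ with $\mR(h\delta_n)=o(n^{-1/2})$. For any sequence of models in $\G_1(s,h)$ and any $i,j$,
\[
\sqrt n\,(\hO^{(db)}_{ij}-\Omega_{ij})/\widehat V_{ij}^{1/2}\xrightarrow{D}N(0,1).
\]
\end{theorem}

For instance, if $h\sqrt{\log p}\to0$, the resulting intervals are valid whenever $s\log p=o(N/\sqrt n)$. Theorem 3.1 of \citet{LCL23} also requires $s\lesssim\sqrt{n/\log p}$, however large $N$ is.

\section{Minimax and computational lower bounds}\label{sec4}

\subsection{Optimal rate under Frobenius norm}
The next result extends the lower bound of \citet{LCL23} beyond $s\log p\lesssim n$.

\begin{theorem}[Minimax lower bound]\label{lower}
Fix $\alpha\in(0,1)$. There are $c,p_0>0$, depending only on $\alpha$, such that for $p\ge p_0$, $2\le s\le p^{1-\alpha}$, $h\ge0$ and all sample sizes,
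\[
\inf_{\hO}\sup_{\G_1(s,h)}\P\Big(\frac1p\|\hO-\Omega\|_F^2\ge c\,\mR(h\delta_n)\Big)\ge\frac12.
\]
\end{theorem}

Together with Theorems~\ref{main} and~\ref{exh}, this shows that $\mR(h\delta_n)$ is the minimax rate for both the average and the largest squared column error.

\subsection{A computational barrier for a single column}
We use the statistical query model of \citet{FGRVX17}, with one auxiliary study. A query specifies a study and a measurable function $\phi:\R^p\to[0,1]$. Let $\pi$ be the mean of $\phi$ in that study, and let $n'\in\{n,N\}$ be its sample size. Any number within
\[
\max\Big\{1/n',\ \sqrt{\pi(1-\pi)/n'}\Big\}
\]
of $\pi$ is a valid answer. The algorithm may be randomized and may choose its queries adaptively. For single-study GGMs, lower bounds in this model appear in \citet{BBHLS21}.

\begin{theorem}[Statistical query lower bound]\label{sq}
Let $M\ge50$ and $b\ge1$. There are $C,c>0$, depending only on $b$, with the following property. Suppose that
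\[
h\ge C,\qquad N\le h^2n,\qquad Ch\sqrt n\le s\le\sqrt p.
\]
For every algorithm that makes at most $p^b$ queries, there are a model in $\G_1(s,h)$ and valid answers such that, with probability at least $1/3$,
\[
\|\hO_1-\Omega_1\|_2^2\ge c\Big(\frac{h^2}{\sqrt n}\wedge\frac sn\wedge1\Big).
\]
\end{theorem}

In this range, the term of the column bound in (\ref{new}) that contains $1+h$ is matched up to a factor $\log p$. In example (\ref{ex}), Trans-ALT is consistent for the average column and $\hO^{\mathrm{ex}}$ is consistent for every column. No algorithm with polynomially many queries is uniformly consistent for the first column.

\section{Discussion}\label{sec5}
In the divergence model, the target sample only has to be large enough to learn the divergence. The auxiliary samples can pay for the complexity of the graph.

Some limitations remain. As in (\ref{old}), the set $\mA$ is given and the tuning constants depend on $M$. We have not optimized the constants or studied numerical performance. Theorem~\ref{sq} concerns statistical query algorithms and does not exclude every polynomial-time algorithm. It also leaves open the best efficient column-wise rate when $h\to\infty$, $s^2\log p\gg n$ and $N\gg h^2n$.

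\appendix
\section{Proofs of Theorems \ref{main} and \ref{exh}}

Write $\mB(x,y)=\{\xi+\zeta:\|\xi\|_\infty\le x,\ \|\zeta\|_2\le y\}$ and $|v|_\gam=\|v\|_2+\gam\|v\|_1/(4\rho)$. Put $\eta=\{36M^3(2+2\rho)\}^{-1}$. We call $\widehat G$ \emph{$\gam$-regular for $G$} if
\[
|v^\top(\widehat G-G)w|\le\eta|v|_\gam|w|_\gam\quad\text{for all }v,w.
\]
The support function of $\mB(x,y)$ is $x\|v\|_1+y\|v\|_2$. Hence regularity implies
\begin{equation}\label{split}
(\widehat G-G)w\in\mB(\gam/2,z)\qquad\text{whenever }\eta|w|_\gam\le z\le1.
\end{equation}
We will also use $\|\Omega_j\|_2\le M$, $\|D_j\|_2\le M^2+1\le\rho$, and $\psi_j(x\lam)\le x^2\psi_j(\lam)$ for $x\ge1$.

\subsection{Two preliminary lemmas}
These are variants of standard arguments; see \citet{LW12} and \citet{BRT09}. In the second lemma, the constraint on the radius takes the place of a sparsity condition.

\begin{lemma}[Concentration]\label{conc}
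Let $y_1,\dots,y_m$ be independent centered Gaussian vectors in $\R^p$ with covariances at most $M^3I$, and let $Z=m^{-1}\sum_i(y_iy_i^\top-\E y_iy_i^\top)$. Let $x\ge\log p$. Each of the following holds with probability at least $1-2e^{-x}$, with $C$ depending only on $M$.
\begin{itemize}
\item[(i)] For given $v,w$: $|v^\top Zw|\le C\|v\|_2\|w\|_2(\sqrt{x/m}+x/m)$.
\item[(ii)] For given $\gam$ with $C\sqrt{x/m}\le\gam\le1$: $|v^\top Zw|\le\eta|v|_\gam|w|_\gam$ for all $v,w$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is Bernstein's inequality for the sub-exponential variables $(v^\top y_i)(w^\top y_i)$.

For (ii), let $k=p\wedge\lceil(4\rho/\gam)^2\rceil$. Take a $1/4$-net of the unit sphere of each $k$-dimensional coordinate subspace, with at most $(9p)^k$ points in total. The supremum of $|v^\top Zw|$ over $k$-sparse unit vectors is at most twice the maximum over pairs of net points. Apply (i) to each pair with $x'=x+2k\log(9p)$. Since $x'/m\lesssim x/(m\gam^2)$, the supremum is at most $\eta$ if the constant in (ii) is large enough.

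Finally, sort the coordinates of any $v$ by magnitude and cut them into blocks of size $k$. The $\ell_2$-norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt k$, and to $\|v\|_2$ if $k=p$. In both cases the sum is at most $|v|_\gam$. Bilinearity completes the proof.
\end{proof}

\begin{lemma}[Constrained Lasso]\label{lasso}
Let $G\succeq I/\beta$ with $1\le\beta\le M^3$, and let $\widehat G\succeq0$ be $\gam$-regular for $G$. Suppose that $\|\theta\|_2\le R\le\rho$ and $b-\widehat G\theta\in\mB(\gam/2,z)$. Put $r=2\gam\sqrt{\|\theta\|_0}+z$ and $u=\mL_R(\widehat G,b,\gam)-\theta$. Then
\[
\|u\|_2\le5\beta r,\qquad |u|_\gam\le6\beta r,\qquad\gam\|u\|_1\le10\beta r^2.
\]
\end{lemma}
\begin{proof}
Let $J$ be the support of $\theta$. Comparing the objective at $\theta+u$ and at $\theta$ gives
\[
\tfrac12u^\top\widehat Gu\le\tfrac\gam2\|u\|_1+z\|u\|_2+\gam(2\|u_J\|_1-\|u\|_1).
\]
Thus $u^\top\widehat Gu+\gam\|u\|_1\le2r\|u\|_2$. Since $\|u\|_2\le2\rho$, it follows that $|u|_\gam\le\|u\|_2+r$. Regularity and $\eta\le1/(4\beta)$ now give $u^\top\widehat Gu\ge(\|u\|_2^2-r^2)/(2\beta)$. Therefore $\|u\|_2^2\le4\beta r\|u\|_2+r^2$, and the three bounds follow.
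\end{proof}

\subsection{A high-probability event}
Let $D^{[t]}$ be $D$ with all entries of magnitude at most $\gam_t$ set to zero. Let $\Sig_t^{\mA}$ be the mean of $\hS_t^{\mA}$ given the assignment of observations to batches, and let $Z_t=\hS_t^{\mA}-\Sig_t^{\mA}$. Consider the following events.
\begin{itemize}
\item[(E1)] If $\gam_1\le1$, then $\hS$ is $\gam_1$-regular for $\Sig$ and $\|(\hS-\Sig)\Omega\|_{\max}\le\gam_1/2$. If $\nu_1\le1$, then $\hS^{\mA}$ is $\nu_1$-regular for $\Sig^{\mA}$ and $\|(\hS^{\mA}-\Sig^{\mA})\Omega\|_{\max}\le\nu_1/2$.
\item[(E2)] In each round of Step 1 with $\bar s=s$, the matrix $\widehat G$ is $\gam_t$-regular for $G=P\Sig P$, and
\begin{gather*}
\|(\widehat G-G)(I+D^{[t]})\|_{\max}\le\gam_t/2,\qquad \|Z_t\|_{\max}\vee\|SZ_t\|_{\max}\le\nu_t,\\
\|\Sig_t^{\mA}-\Sig^{\mA}\|_F\le\sqrt p\,\nu_t.
\end{gather*}
\item[(E3)] In each round of Step 2 with $\bar H=H$, and for each $j$, the matrix $\hS_t$ is $\gam_t$-regular for $\Sig$ and $\|(\hS_t-\Sig)\omega\|_\infty\le\gam_t/2$.
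\end{itemize}
Here we take $s$ to be an integer in $[1,p]$, without loss of generality. Only (E1) is needed if the algorithm returns before Step 1.

Set $x=(a+8)t^2\log p$, with $t=1$ for (E1). The batches with index $t$ have sizes $m\ge n/(8t^2)$ and $m\ge N/(8t^2)$. Hence $\sqrt{x/m}$ is at most $\sqrt{8(a+8)}/\kappa$ times $\gam_t$ and $\nu_t$, respectively.

Given the assignment, $S$ and $P$ depend only on batches with index larger than $t$. The vector $\omega$ in Step 2 depends only on the auxiliary data and on target batches with index larger than $t$. Lemma~\ref{conc} therefore applies conditionally. For large $\kappa$ it gives each regularity statement and each entry-wise inequality with failure probability at most $2e^{-x}$.

It remains to treat $Y=\|\Sig_t^{\mA}-\Sig^{\mA}\|_F$. The matrix $\Sig_t^{\mA}$ is the mean of $m$ draws without replacement from matrices of Frobenius norm at most $M\sqrt p$, so $\E Y^2\le M^2p/m$. Reveal the draws one at a time. Two values of the next draw can be coupled so that the completed samples differ in at most one element. Each martingale increment of $Y$ thus has conditional range at most $2M\sqrt p/m$. By the Azuma--Hoeffding inequality,
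\[
Y\le M\sqrt{p/m}\,(1+\sqrt{2x})\le\sqrt p\,\nu_t
\]
with probability at least $1-e^{-x}$.

There are at most $8p^2$ statements for each $t$. The total failure probability is at most $\sum_{t\ge1}16p^{2-(a+8)t^2}\le p^{-a}/2$. From now on we assume (E1)--(E3).

By (E1) and Lemma~\ref{lasso} with $\theta=\Omega_j$, for all $j$ and all $d\in\R^p$,
\begin{equation}\label{base}
\|\tar_j-\Omega_j\|_2^2\le Cs\lam_n^2,\qquad
\|\Phi_j(d)-\Omega_j\|_2^2\le C\big(s\lam_N^2+\|d-D_j\|_2^2\big).
\end{equation}
If $\gam_1>1$ or $\nu_1>1$, the corresponding bound is trivial, since its left side is at most $4M^2$.

We also record how the recursions below are solved. Suppose that nonnegative numbers satisfy $x_t\le qx_{t+1}+t^2y$ for $t\le T$, where $q\in(0,1)$ is a constant. Since $\sum_tq^tt^2<\infty$ and $q^{T-1}\le C(T+1)^{-2}\le C\lam_n$,
\begin{equation}\label{unroll}
x_1\vee x_2\le C(\lam_nx_{T+1}+y).
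\end{equation}

\subsection{Analysis of the three steps}

\begin{lemma}[Step 1]\label{step1}
There is a constant $C_*$ such that, if $N\ge C_*n$, the run with $\bar s=s$ satisfies
\[
p^{-1}\|W_1-\Omega\|_F^2\le C\{s\lam_N^2+\psi(\lam_n)+\lam_n^2\}.
\]
\end{lemma}
\begin{proof}
Let $\eps_t=\|S_t-\Sig^{\mA}\|_F$. Fix a round $t$ and put $V_t=\eps_{t+1}+\sqrt{p\,\psi(\gam_t)}$.

\underline{Part (a)}. We have $Pe_j=GS\Omega_j$ and $\Sig^{\mA}\Omega_j=e_j+D_j$. Therefore
\[
(P-\widehat G)e_j-\widehat GD_j^{[t]}
=-(\widehat G-G)(e_j+D_j^{[t]})+G\big\{(S-\Sig^{\mA})\Omega_j+D_j-D_j^{[t]}\big\}.
\]
By (E2), the first term has sup-norm at most $\gam_t/2$. The eigenvalues of $G$ lie in $[M^{-3},M^3]$, and
\[
\gam_t^2\|D_j^{[t]}\|_0+\|D_j-D_j^{[t]}\|_2^2=\psi_j(\gam_t).
\]
So Lemma~\ref{lasso} applies with $\theta=D_j^{[t]}$ and $r^2\le C\{\psi_j(\gam_t)+\|(S-\Sig^{\mA})\Omega_j\|_2^2\}$. Summing over $j$ gives
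\begin{equation}\label{Dhat}
\|\widehat D-D\|_F\le CV_t,\qquad\gam_t\|\widehat D-D^{[t]}\|_1\le CV_t^2.
\end{equation}
Next, $P(I+\widehat D)-\Omega=P\{\widehat D-D-(S-\Sig^{\mA})\Omega\}$. Replacing a vector by its best $s$-sparse approximation at most doubles its distance to any $s$-sparse vector. As $W_t-\Omega$ has at most $2ps$ nonzero entries,
\begin{equation}\label{What}
\|W_t-\Omega\|_F\le CV_t,\qquad\|W_t-\Omega\|_1\le C\sqrt{ps}\,V_t.
\end{equation}

\underline{Part (b)}. Take $A=(D^{[t]}-\widehat D)/M$ and $B=(W_t-\Omega)/M$. Write $F=F(A,B)$ and $\widehat F=F(\widehat A,\widehat B)$. Then $F=S+M^{-1}(I+D^{[t]}-S\Omega)$, so (\ref{id1}) gives
\[
\|F-\Sig^{\mA}\|_F\le(1-M^{-2})\eps_{t+1}+\sqrt{p\,\psi(\gam_t)}.
\]
By (E2) and the symmetry of $S$,
\[
\langle Z_t,\widehat F-F\rangle\le\nu_t(\|\widehat A-A\|_1+\|\widehat B-B\|_1).
\]
Comparing the objective at $(\widehat A,\widehat B)$ and at $(A,B)$ therefore yields
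\[
\|\widehat F-\Sig_t^{\mA}\|_F^2\le\|F-\Sig_t^{\mA}\|_F^2+4\nu_t(\|A\|_1+\|B\|_1).
\]
By (\ref{Dhat}), (\ref{What}) and $\nu_t/\gam_t=\sqrt{n/N}$, the square root of the last term is at most
\[
C(n/N)^{1/4}V_t+C(\nu_t\sqrt{ps}\,V_t)^{1/2}\le\frac{V_t}{2M^2}+C\nu_t\sqrt{ps},
\]
provided that $C_*$ is large. The projection that defines $S_t$ is onto a convex set containing $\Sig^{\mA}$, so $\eps_t\le\|\widehat F-\Sig^{\mA}\|_F$. Using the last inequality of (E2) twice, we obtain
\[
\eps_t\le\Big(1-\frac1{2M^2}\Big)\eps_{t+1}+Ct^2\sqrt p\,\big\{\sqrt{\psi(\lam_n)}+\sqrt s\,\lam_N\big\}.
\]
Since $\eps_{T+1}\le M\sqrt p$, the claim follows from (\ref{unroll}) and from (\ref{What}) with $t=1$.
\end{proof}

\begin{lemma}[Step 2]\label{step2}
For every $j$, the run with $\bar H=H$ satisfies
\[
\|\Phi_j(d_1)-\Omega_j\|_2^2\le C\{s\lam_N^2+\psi_j(H\lam_n)+\lam_n^2\}.
\]
\end{lemma}
\begin{proof}
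We may assume $\nu_1\sqrt s\le1$, since otherwise the bound is trivial. Let $r_t=2\nu_1\sqrt s+\|d_t-D_j\|_2$, so that $r_t\le2+2\rho$.

Fix a round $t$ and write $u=\omega-\Omega_j$. Then $\|u\|_2\le2M$. Lemma~\ref{lasso} and (E1) also give $\|u\|_2\le5Mr_{t+1}$ and $|u|_{\nu_1}\le6Mr_{t+1}$. By (E3),
\[
e_j-\hS_t\omega=-(\hS_t-\Sig)\omega-\Sig u\in\mB(\gam_t/2,M\|u\|_2).
\]
Lemma~\ref{lasso} with $\theta=0$ gives $\|w\|_2\le10M^3<\rho$ and $|w|_{\gam_t}\le30M^3r_{t+1}$. The constraint on $w$ is inactive, so its optimality condition implies $\|\hS_t(\omega+w)-e_j\|_\infty\le\gam_t$.

Put $z=r_{t+1}/(2+2\rho)\le1$. Since $\nu_1\le\gam_t$, both $\eta|w|_{\gam_t}$ and $\eta|u+w|_{\nu_1}$ are at most $z$. By (\ref{split}), (E1) and (E3),
\begin{align*}
\Sig(\omega+w)-e_j&=\{\hS_t(\omega+w)-e_j\}-(\hS_t-\Sig)\omega-(\hS_t-\Sig)w\in\mB(2\gam_t,z),\\
(\hS^{\mA}-\Sig^{\mA})(\omega+w)&=(\hS^{\mA}-\Sig^{\mA})\Omega_j+(\hS^{\mA}-\Sig^{\mA})(u+w)\in\mB(\nu_1,z).
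\end{align*}
Multiplication by $I+D$ maps $\mB(x,y)$ into $\mB(Hx,M^2y)$. Also $(M^2+1)z\le r_{t+1}/2$. Identity (\ref{id2}) now gives
\[
\hS^{\mA}(\omega+w)-e_j-D_j\in\mB(3H\gam_t,\,r_{t+1}/2).
\]
Soft thresholding is $1$-Lipschitz, and $|\mathrm{soft}(x+\xi,\tau)-x|\le|x|\wedge2\tau$ for scalars with $|\xi|\le\tau$. The projection that defines $d_t$ does not increase the distance to $D_j$. Hence
\[
r_t\le\tfrac12r_{t+1}+2\nu_1\sqrt s+\sqrt{\psi_j(6H\gam_t)}
\le\tfrac12r_{t+1}+Ct^2\big\{\sqrt s\,\lam_N+\sqrt{\psi_j(H\lam_n)}\big\}.
\]
Apply (\ref{unroll}) and (\ref{base}).
\end{proof}

\begin{lemma}[Step 3]\label{step3}
For either version of the algorithm, with probability at least $1-p^{-a}/2$, every $j$ and every candidate $\omega$ for $\Omega_j$ satisfy
\[
\|\hO_j-\Omega_j\|_2^2\le C\{\|\omega-\Omega_j\|_2^2+k(\omega)\lam_n^2\}.
\]
\end{lemma}
\begin{proof}
The candidates are independent of $\widetilde\Sig$ and have norm at most $M$. For each $j$, one candidate has weight zero and at most $p^{Ck}$ have weight $k\ge1$.

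Let $L(\omega)=\frac12(\omega-\Omega_j)^\top\Sig(\omega-\Omega_j)$. This differs from $\frac12\omega^\top\Sig\omega-e_j^\top\omega$ by a constant. For each pair of candidates with total weight $r\ge1$, apply Lemma~\ref{conc}(i) with $x$ a large multiple of $r\log p$. A union bound shows that, with the stated probability, all such pairs satisfy
\begin{align*}
\tfrac12|(\omega-\omega')^\top(\widetilde\Sig-\Sig)(\omega+\omega')|
&\le C\|\omega-\omega'\|_2(\sqrt r\lam_n+r\lam_n^2)\\
&\le\tfrac12\{L(\omega)+L(\omega')\}+C_1r\lam_n^2,
\end{align*}
where $C_1$ does not depend on $\kappa_2$. Take $\kappa_2\ge C_1$ and $\omega'=\hO_j$. The definition of $\hO_j$ then gives $L(\hO_j)\le3L(\omega)+4\kappa_2k(\omega)\lam_n^2$. If the total weight is zero, then $\hO_j=\omega$ and the claim is immediate.
\end{proof}

\subsection{Completion of the proofs}
\begin{proof}[Proof of Theorem \ref{main}]
All squared column errors are at most $4M^2$. If $N<n$, then $\lam_n^2\le2\lam_{n+N}^2$ and (\ref{base}) suffices. If $N\ge n$ and $\gam_1>1$, then $s\lam_n^2\ge c$ and $\|D_j\|_2^2\le C\psi_j(\lam_n)$, so (\ref{base}) again suffices. In both cases column $j$ has squared error at most $C\mR(\psi_j(\lam_n))$.

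In the remaining case, Lemma~\ref{step3} with $\omega=\tar_j$ bounds every squared column error by $Cs\lam_n^2$. Since $\lam_N^2\le2\lam_{n+N}^2$, it remains to prove the two bounds with $\mR(x)$ replaced by $s\lam_N^2+x$.

Consider column $j$. If $\|D_j\|_\infty\le\lam_n$, then $\|D_j\|_2^2=\psi_j(\lam_n)$. The candidate $\Phi_j(0)$ has weight zero, so Lemma~\ref{step3} and (\ref{base}) give
\begin{equation}\label{small}
\|\hO_j-\Omega_j\|_2^2\le C\{s\lam_N^2+\psi_j(\lam_n)\}.
\end{equation}
If $\|D_j\|_\infty>\lam_n$, then $\lam_n^2\le\psi_j(\lam_n)\le\psi_j(H\lam_n)$, and Lemmas~\ref{step2} and~\ref{step3} give the column bound.

For the Frobenius bound, if $\|D\|_{\max}\le\lam_n$, average (\ref{small}) over $j$. If $N<C_*n$, use the bound $Cs\lam_n^2$. Otherwise $\lam_n^2\le\psi(\lam_n)$ and Lemma~\ref{step1} applies. Use Lemma~\ref{step3} with the projected columns of $W_1$ and average over $j$.
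\end{proof}

\begin{proof}[Proof of Theorem \ref{exh}]
The preceding argument leaves only one case: we must prove (\ref{small}) for $\hO_j^{\mathrm{ex}}$ when Step 3 is reached and $J=\{i:|D_{ij}|>\lam_n\}$ is nonempty. Regularity gives $\|\hS^{\mA}\|_{\max}\le M+1$. By (E1) and (\ref{base}),
\[
\|\tilde d-D_j\|_\infty\le(M+1)\|\tar_j-\Omega_j\|_1+\nu_1/2\le Cp\lam_n,
\]
where $C$ does not depend on $\kappa_1$. For large $\kappa_1$, some candidate $\Phi_j(d)$ of weight $|J|$ therefore has $|d_i-D_{ij}|\le\lam_n$ on $J$ and $d_i=0$ off $J$. Both $\|d-D_j\|_2^2$ and $|J|\lam_n^2$ are at most $\psi_j(\lam_n)$. Apply (\ref{base}) and Lemma~\ref{step3}.
\end{proof}

\section{Proof of Theorem \ref{clt}}
We first check that $\mR((1+h)h\delta_n)=o(n^{-1/2})$. This is clear when $h\le1$. When $h>1$, we have $h\delta_n\ge cn^{-1/2}$. The hypothesis then forces $s\lam_n^2<h\delta_n$ for large $n$, so the two values of $\mR$ agree. Halving $n$ changes these rates only by constant factors. By Theorem~\ref{main}, every column error $u_j=\hO_j^{[l]}-\Omega_j$ satisfies $\|u_j\|_2^2=o_P(n^{-1/2})$.

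With $Z=\hS^{[l]}-\Sig$, the $l$-th summand of $\hO_{ij}^{(db)}$ equals
\[
\Omega_{ij}-\Omega_i^\top Z\Omega_j-u_i^\top\Sig u_j-u_i^\top Z\hO_j^{[l]}-\Omega_i^\top Zu_j.
\]
The third term is $o_P(n^{-1/2})$. So are the last two, by their conditional variances, because $Z$ is independent of $\hO^{[l]}$. The average of $\Omega_i^\top Z\Omega_j$ over the two halves is a mean of $n$ i.i.d.\ centered variables. They have variance $\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2\ge M^{-2}$ and bounded third absolute moments. Lyapunov's theorem and the consistency of $\widehat V_{ij}$ complete the proof.\qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{lower}}
We use the following theorem of \citet{MSS15}: the edges of any $d$-regular bipartite graph, $d\ge2$, can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt{d-1}$. The weaker bound $2\sqrt d$ also holds for $d=1$.

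\underline{Step 1: a packing}. Let $1\le d\le s-1$, $m=\lfloor p/(2d)\rfloor$ and $L=d^2m$. For large $p$, we have $m\ge p^\alpha/4$ and $pd/4\le L\le pd/2$. A $d\times d$ array of $m\times m$ permutation matrices defines a $d$-regular bipartite graph on at most $p$ vertices. Encode the array as a word of length $L$ on $m$ letters.

There are at least $(m/e)^L$ arrays, and at most $2^Lm^{L/2}$ words lie within Hamming distance $L/2$ of a given word. For large $p$, a greedy choice gives at least $m^{L/4}\ge\exp(cpd\log p)$ arrays at pairwise distance greater than $L/2$. Sign each graph as above and pad with zeros. The resulting symmetric $p\times p$ matrices satisfy
\[
\|U\|_2\le2\sqrt d,\qquad\|U\|_F^2\le pd,\qquad\|U-U'\|_F^2\ge pd/2\quad(U\ne U').
\]
Let $\Omega_U=I+\eps U$ with $\eps\sqrt d\le1/4$. Its columns are $s$-sparse and its eigenvalues lie in $[1/2,3/2]$. The Kullback--Leibler divergence of $N(0,\Omega_U^{-1})$ from $N(0,I)$ is at most $C\eps^2pd$.

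Suppose that $n'$ observations have precision matrix $\Omega_U$ and the law of the others does not depend on $U$. If $\eps\le c\lam_{n'}$, Fano's inequality shows that every estimator has $p^{-1}\|\hO-\Omega_U\|_F^2\ge d\eps^2/8$ with probability at least $1/2$ for some $U$.

\underline{Step 2: two submodels}. As in \citet{LCL23}, first let all studies have precision matrix $\Omega_U$. Taking $n'=n+N$, $d=s-1$ and $\eps=c(\lam_{n+N}\wedge d^{-1/2})$ gives the lower bound $c(1\wedge s\lam_{n+N}^2)$.

Next, for $h>0$, let every $\Sig^{(k)}$ equal $I$, so that $\Delta^{(k)}=\eps U$ and $n'=n$. Take
\[
\eps_0=\lam_n\wedge h\wedge1,\qquad d=\big\lfloor(s-1)\wedge(h/\eps_0)\wedge\eps_0^{-2}\big\rfloor\ge1,\qquad\eps=c\eps_0.
\]
For small $c$ we have $2d\eps\le h$, so these models belong to $\G_1(s,h)$. Checking the three possible values of $\eps_0$ gives $d\eps_0^2\ge\frac14(s\lam_n^2\wedge h\delta_n\wedge1)$. The larger of the two lower bounds is at least $c\mR(h\delta_n)$.\qed

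\subsection{Proof of Theorem \ref{sq}}
In this proof, $C_0,C_1,C_2\ge1$ are absolute constants.

\underline{Step 1: the models}. Let $\ell=\lceil2b\rceil+2$, and let $Q$ be a prime in $[\sqrt p/4,\sqrt p/2]$. The hypotheses force $p$ to be large, so $Q>\ell$. Integers $1\le k\le m\le s/4$ and a number $\theta\in(0,1/4]$ will be chosen in Step 3. Note that $m\le Q$ and $1+k+kQ+mQ\le p$.

Among the coordinates other than the first, reserve three disjoint blocks. The first has size $k$, and the other two are indexed by $\{1,\dots,k\}\times\mathbb F_Q$ and $\{1,\dots,m\}\times\mathbb F_Q$. Let $g$ be the indicator of the first block, normalized to unit length. For a polynomial $f$ of degree at most $\ell$ over $\mathbb F_Q$, let $v_f$ and $w_f$ be the normalized indicators of the points $(i,f(i))$ in the second and third blocks. This is the design of \citet{NW94}. For $f\ne f'$,
\[
x:=v_f^\top v_{f'}\in[0,\ell/k],\qquad y:=w_f^\top w_{f'}\in[0,\ell/m].
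\]
Put $V_f=(g,v_f,w_f)$, $J=I-ge_1^\top$ and
\[
G_0=\begin{pmatrix}1&0&\theta\\0&1&1/2\\\theta&1/2&1\end{pmatrix},\qquad
G_1=\begin{pmatrix}1&0&0\\0&1&1/4\\0&1/4&1/8\end{pmatrix},\qquad E_i=G_i-I_3.
\]
In model $f$, study $i$ has covariance $J(I+V_fE_iV_f^\top)J^\top$, where $i=0$ is the target and $i=1$ is the auxiliary study. In the null model, both covariances equal $JJ^\top$.

The eigenvalues of $G_0$ and $G_1$ lie in $[0.058,1.56]$, and those of $JJ^\top$ lie in $[0.38,2.62]$. So Condition~\ref{cond} holds with $M=50$. In every model, $\Omega-I$ is supported on a principal submatrix of order at most $1+2k+m\le s$. The null model has $D=0$.

With $\sigma=(1-4\theta^2/3)^{-1}$, direct multiplication gives
\begin{equation}\label{cancel}
G_0^{-1}(1,0,0)^\top=\sigma(1,\tfrac23\theta,-\tfrac43\theta)^\top,\qquad
G_1G_0^{-1}(1,0,0)^\top=\sigma(1,\tfrac13\theta,0)^\top.
\end{equation}
Let $D_*=V_f(G_1G_0^{-1}-I_3)V_f^\top$. Since $J^{-1}=I+ge_1^\top$ and $e_1^\top V_f=0$, model $f$ has
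\[
D=JD_*J^{-1}=D_*+\big\{(\sigma-1)g+\tfrac13\sigma\theta v_f\big\}e_1^\top.
\]
The zero in (\ref{cancel}) keeps $w_f$ out of the first column of $D$. Each column of $V_f$ has sup-norm at most $k^{-1/2}$ and $\ell_1$-norm at most $\sqrt m$. Hence model $f$ lies in $\G_1(s,h)$ provided that
\begin{equation}\label{member}
C_0\big(\sqrt{m/k}+\theta\sqrt k\big)\le h.
\end{equation}
On the other hand, (\ref{cancel}) gives $w_f^\top\Omega_1=-4\sigma\theta/3$ in model $f$. In the null model, $\Omega_1=2e_1+g$ is orthogonal to $w_f$. The two values of $\Omega_1$ are therefore at distance at least $\theta$.

\underline{Step 2: pairwise correlations}. Let $\Lambda_{i,f}$ be the likelihood ratio of model $f$ to the null model for one observation from study $i$. It can be computed after undoing the common linear map $J$. Put $O=V_f^\top V_{f'}=\mathrm{diag}(1,x,y)$. Since $\|E_i\|_2<0.95$, Gaussian integration gives
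\[
\chi_i(f,f'):=\E_{\mathrm{null}}(\Lambda_{i,f}-1)(\Lambda_{i,f'}-1)=\det\{I_3-(E_iO)^2\}^{-1/2}-1.
\]
The eigenvalues of $E_iO$ are those of $O^{1/2}E_iO^{1/2}$, so they are real and lie in $(-0.95,0.95)$. Thus $\chi_i(f,f')$ is nonnegative and at most an absolute constant times $\mathrm{tr}\{(E_iO)^2\}$. This trace is $2\theta^2y+xy/2$ for $i=0$ and $xy/8+49y^2/64$ for $i=1$. Consequently $\chi_i(f,f)\le C_1$, and for $f\ne f'$,
\begin{equation}\label{corr}
\chi_0(f,f')\le C_2\ell^2\Big(\frac{\theta^2}m+\frac1{km}\Big),\qquad\chi_1(f,f')\le\frac{C_2\ell^2}{km}.
\end{equation}

\underline{Step 3: the parameters}. Put $A=8C_2\ell^2h^2n$ and $h_0=h/(2C_0)$. If the constant $C$ in the theorem is large, then $h_0\ge2$ and $s\ge8\sqrt A$. Choose
\[
m=\big\lfloor(s/4)\wedge h_0\sqrt A\big\rfloor,\qquad k=\lceil A/m\rceil,\qquad\theta^2=c_1(1\wedge m/n).
\]
Then $\sqrt A\le m\le A$, so $k\le m$ and $A\le km\le2A$. Also $m/k\le h_0^2$ and $\theta^2k\le2c_1A/n$. If $c_1$ is small enough in terms of $\ell$, then $\theta\le1/4$ and (\ref{member}) holds. Moreover, the two bounds in (\ref{corr}) are at most $1/(4n)$ and $1/(4N)$, respectively. Finally,
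\[
\theta^2\ge c\Big(\frac{h^2}{\sqrt n}\wedge\frac sn\wedge1\Big).
\]

\underline{Step 4: counting queries}. This step follows the correlation argument of \citet{FGRVX17}. Fix a query $\phi$ to study $i$, with sample size $n'$. Let $\pi_0$ and $\pi_f$ be its means under the null model and under model $f$. Let $\mathcal F$ be the set of $f$ for which $\pi_0$ is not a valid answer. For $f\in\mathcal F$,
\[
\mathrm{Var}_{\mathrm{null}}(\phi)\le\pi_0(1-\pi_0)\le\pi_f(1-\pi_f)+|\pi_f-\pi_0|\le2n'(\pi_f-\pi_0)^2.
\]
If $\mathcal F$ is nonempty, this variance is positive. We have $\pi_f-\pi_0=\E_{\mathrm{null}}(\phi-\pi_0)(\Lambda_{i,f}-1)$. Sum these identities over $\mathcal F$ with the signs of their left sides, and apply the Cauchy--Schwarz inequality. This gives
\[
\frac{|\mathcal F|^2}{2n'}\le\sum_{f,f'\in\mathcal F}\chi_i(f,f')\le C_1|\mathcal F|+\frac{|\mathcal F|^2}{4n'}.
\]
Hence $|\mathcal F|\le4C_1n'\le4C_1p$, where we used $n'\le h^2n\le s^2\le p$.

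Run the algorithm with the null means as answers. There are $Q^{\ell+1}\ge4^{-\ell-1}p^{b+3/2}$ polynomials. For each value of the algorithm's random seed, at most $4C_1p^{b+1}$ of them make some answer invalid. For large $p$, there is therefore an $f$ for which all answers are valid with probability at least $5/6$.

Suppose that the output of this run is at distance at least $\theta/2$ from $2e_1+g$ with probability at least $1/2$. Then the null model proves the theorem. Otherwise take model $f$, and answer with the null mean whenever it is valid and with the true mean when it is not. With probability at least $1/2-1/6$, the output is within $\theta/2$ of $2e_1+g$, and hence at distance at least $\theta/2$ from $\Omega_1$.\qed

\end{document}
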